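\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exa}{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{The Optimal Lyapunov Rate of Variance-Reduced Aggregation Methods for Strongly Convex Optimization over Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
For smooth, strongly convex, deterministic problems with inexact communication, Zhao and Liu use Variance-Reduced Aggregation (VRA) to drive a Lyapunov function to zero at the rate $\cO(k^{-1})$. This function is the sum of two disagreement terms and the optimality gap. We keep their messages and their Lyapunov function, allow arbitrary update rules and unlimited transmit power, and show that the optimal rate is $k^{-3}$, in both the mean square and the almost sure sense. The exponent $3$ is a sharp threshold. With disagreement $\cO(k^{-3})$, the gap can decay at any polynomial rate. With worst-case expected disagreement $\cO(k^{-3-\delta})$ for some $\delta>0$, the best worst-case expected gap is only $\exp(-\Theta((\ln\ln k)^2))$. We also show that no algorithm converging at a polynomial rate, whatever its messages, can make its transmitted signals converge at the mean square rate $o(k^{-1})$ on every problem. The lower bounds hold on every graph and assume Gaussian noise, a condition number above one, signals of fixed dimension, and VRA parameters with $\inf_k k\beta_k>0$. The upper bounds assume a connected graph, martingale difference noise of bounded variance, and a known bound on the initial gradients.

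\noindent\textbf{Key words.} distributed optimization, inexact communication, variance-reduced aggregation, lower bounds, pointer chasing

\section{Introduction}

Agents that solve an optimization problem together often have to communicate over noisy links. We consider the problem
\begin{equation}\label{model}
\min_{x\in\R^d} f(x):=\frac1n\sum_{j=1}^n f_j(x),
\end{equation}
where only agent $j$ knows the smooth function $f_j$, the average $f$ is strongly convex, and noise is added to every transmitted vector.

Most algorithms for this setting are based on Distributed Gradient Descent (DGD) or Distributed Gradient Tracking (DGT). For DGD, Srivastava and Nedi\'c \cite{SN} obtain almost sure convergence by damping the consensus step. Reisizadeh et al.\ \cite{RTM} prove the mean square rate $\cO(k^{-1/2})$, and Michelusi \cite{Mi} optimizes the stepsizes across error regimes. For DGT, Pu \cite{Pu} prevents the accumulation of noise by transmitting a tracker $s_{i,k}$ of the cumulative gradient, and Wang and Ba\c{s}ar \cite{WB} obtain convergence to the exact solution. Zhao et al.\ \cite{ZSL} introduce the VRA mechanism and reach $\cO(k^{-1+\delta})$.

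Zhao and Liu \cite{ZL} apply VRA to both the tracker and the decision variable. Writing $y_{i,k}:=s_{i,k+1}-s_{i,k}$, they measure progress by the Lyapunov function
\begin{equation}\label{lyap}
\cL_k:=\cC_k+f(\bar x_k)-f^*,\qquad 
\cC_k:=\|\mathbf y_k-\bar{\mathbf y}_k\|^2+\|\mathbf x_k-\bar{\mathbf x}_k\|^2 .
\end{equation}
We call $\cC_k$ the disagreement. For their algorithm VRA-DGT they obtain $\E[\cL_k]=\cO(k^{-1})$ and, with more than two noise moments, almost sure rates of the form $\cO(k^{-b}\ln k)$. With stochastic gradients, $k^{-1}$ is optimal even for one agent \cite{NY}. With exact gradients, it is natural to ask how much faster $\cL_k$ can decay if the same two messages are used in the best possible way.

Existing lower bounds do not answer this question. Scaman et al.\ \cite{SBB} count rounds of exact communication, and Tsitsiklis and Luo \cite{TL} count bits. Ayaso et al.\ \cite{ASD} and Xu and Raginsky \cite{XR} bound the information that noisy channels can carry. The model of \cite{ZL}, however, has no power limit, and $\cL_k$ restricts the trackers only through the disagreement of their increments. A tracker that has stopped moving can still deliver about $\frac12\ln k$ nats per coordinate in $k$ iterations, and polynomial accuracy needs only $\cO(\ln k)$ nats. Our lower bounds therefore rest on the need for interaction. The contributions are as follows.

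\begin{itemize}
\item[(i)] Among all methods that send the two VRA messages, the optimal rate of $\cL_k$ is $k^{-3}$ in the mean square and almost sure senses. The upper bound (Theorem \ref{thm:up}) needs only two noise moments and a known bound on $\|\nabla f_i(0)\|$. The lower bound (Theorem \ref{thm:low}) allows nonlinear and randomized updates with unlimited memory and power. Like the other lower bounds below, it assumes Gaussian noise, a condition number above one, and $\inf_k k\beta_k>0$.
\item[(ii)] Consider any algorithm that transmits vectors of a fixed dimension and converges at some polynomial rate. On some problem, its transmitted signals do not converge at the mean square rate $o(k^{-1})$ to any limit (Theorem \ref{thm:any}). Thus $k^{-1}$ is a barrier for the full transmitted state of any method in which agents share their iterates and any fixed number of auxiliary variables.
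\item[(iii)] If the worst-case expected disagreement must be $\cO(k^{-3-\delta})$ for some $\delta>0$, the optimal worst-case expected gap is $\exp(-\Theta((\ln\ln k)^2))$ (Theorem \ref{thm:cliff}).
\end{itemize}

The exponent $3$ arises as follows. If the increments are $o(k^{-3/2})$, whatever an agent writes into its tracker after iteration $k$ has size $o(k^{-1/2})$, and it cannot be read by iteration $Jk$ for any fixed $J$. So $K$ iterations contain only $o(\ln K)$ effective rounds of interaction. We show that problem \eqref{model} contains pointer chasing on a tree of depth proportional to $\ln K$, for which these rounds do not suffice.

Round lower bounds for pointer chasing are classical \cite{NW,KNTZ}, and related bounds for intersecting two curves appear in \cite{CC,AKZ}. Here the condition number must stay bounded at all depths, and the bound must survive any number of extra rounds that carry little information. Our upper bounds use differential quantization of gradients, as in \cite{TL}. Theorem \ref{thm:up} also uses the interactive coding of Rajagopalan and Schulman \cite{RS,HS}, whose application to noisy consensus is discussed in \cite{XR}. These constructions show which rates are attainable and are not meant as practical algorithms.

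Section \ref{sec:alg} defines the class of methods and a grid search algorithm. Section \ref{sec:conv} proves the upper and lower bounds. The lemmas are proved in Appendix A, and Appendix B contains two technical results.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm. The matrix $\mathbf x_k$ has rows $x_{i,k}$, their average is $\bar x_k$, and every row of $\bar{\mathbf x}_k$ equals $\bar x_k$; likewise for $y$. The minimizer of $f$ is $x^*$, and $f^*=f(x^*)$. Entropy $H$ and mutual information $I$ are in nats. Constants may depend on the graph, the dimension and all fixed parameters, but not on the iteration number.

\section{VRA Methods and the Grid Search Algorithm}\label{sec:alg}

\begin{defn}\label{def:vra}
Fix deterministic parameters $\beta_k\in(0,1]$. A \emph{VRA method} starts from vectors $x_{i,1},s_{i,1}\in\R^d$ that do not depend on the problem. At iteration $k$, agent $i$ chooses $x_{i,k+1}$ and $s_{i,k+1}$ as arbitrary measurable functions of $f_i$, a random seed independent of the noise, and the signals it received at earlier iterations. Then the neighbors of each agent $j$ receive
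\[
\frac{s_{j,k+1}-(1-\beta_k)s_{j,k}}{\beta_k}+\zeta^s_{j,k+1},\qquad
\frac{x_{j,k+1}-(1-\beta_k)x_{j,k}}{\beta_k}+\zeta^x_{j,k+1}.
\]
\end{defn}

These are the messages in Step 6 of \cite[Algorithm 1]{ZL}. Hence VRA-DGT is a VRA method for every choice of stepsizes and weights. When $\beta_k\equiv1$, the agents simply transmit their states.

For the lower bounds we use a more compact form. A \emph{scheme} of dimension $D$ is defined in the same way, but with a single state $w_{i,k}\in\R^D$ and the received signals
\begin{equation}\label{scheme}
r_{j,k}=w_{j,k}+v_{j,k}/\beta_k+\zeta_{j,k+1},\qquad v_{j,k}:=w_{j,k+1}-w_{j,k}.
\end{equation}
We write $r_{<k}$ for all signals $r_{j,t}$ with $t<k$. In a scheme, every agent may use all of $r_{<k}$, including the noisy versions of its own messages. A VRA method is a scheme with $D=2d$ and $w=(s,x)$. Any two rows of a matrix $\mathbf a$ satisfy $\|a_1-a_2\|^2\le2\|\mathbf a-\bar{\mathbf a}\|^2$, so for a VRA method
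\begin{equation}\label{vC}
\|v_{1,k}-v_{2,k}\|^2\le4(\cC_k+\cC_{k+1}).
\end{equation}

The upper bounds run Algorithm \ref{alg:grid} and transmit its bits through small motions of the trackers. The constants $\mu,L,G$ are those of Assumption \ref{ass:f}. Each net in the algorithm is a shifted and rescaled copy of a fixed net of the unit ball with $\cO(M^d)$ points, all inside the ball.

\begin{algorithm}[h]
\caption{Grid search with exact communication}\label{alg:grid}
\begin{algorithmic}[1]
\REQUIRE integers $M\ge2$ and $S\ge1$; $z_0=0$, $g_1=\dots=g_n=0$, $\varrho=G/\mu$.
\FOR{stages $1,\dots,S$}
\STATE All agents form a $\frac{\mu\varrho}{3LM}$-net $\mathcal Z$ of the ball with center $z_0$ and radius $\varrho$.
\STATE For each $z\in\mathcal Z$, agent $i$ rounds $\nabla f_i(z)$ to the nearest point $g_i(z)$ of a $\frac{\mu\varrho}{3M}$-net of the ball with center $g_i$ and radius $2L\varrho$.
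\STATE The indices of all $g_i(z)$ are flooded through the graph in $n$ rounds.
\STATE All agents take the first $z\in\mathcal Z$ minimizing $\|\sum_i g_i(z)\|$, and set $z_0\leftarrow z$, $g_i\leftarrow g_i(z)$, $\varrho\leftarrow\varrho/M$.
\ENDFOR
\STATE Output $z_0$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}

We begin with the assumptions and the tools that the theorems share.

\begin{ass}[\textbf{objective function}]\label{ass:f}
Constants $0<\mu<L$ and $G>0$ are given. The problem belongs to the class $\cP$ of all $(f_1,\dots,f_n)$ such that each $f_i$ is $L$-smooth, $\|\nabla f_i(0)\|\le G$, and $f$ is $\mu$-strongly convex.
\end{ass}

\begin{ass}[\textbf{networks}]\label{ass:g}
The graph is undirected, connected and known to the agents, and $n\ge2$.
\end{ass}

\begin{ass}[\textbf{noise in the upper bounds}]\label{ass:md}
Given everything that precedes the transmissions of iteration $k$, each $\zeta^s_{j,k+1}$ has mean zero and second moment at most a known constant $\sigma_\zeta^2>0$.
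\end{ass}

\begin{ass}[\textbf{noise and VRA parameter in the lower bounds}]\label{ass:gauss}
The vectors $\zeta_{j,k}$ are independent with law $N(0,\sigma^2\mathbf I)$, where $\sigma>0$. Moreover, $k\beta_k\ge\underline\beta>0$ for all $k$.
\end{ass}

The condition on $\beta_k$ covers $\beta_k\equiv1$ and all choices in \cite[Propositions 1 and 2]{ZL}.

The hard problems are indexed by pointers on an infinite $B$-ary tree. A node of level $\ell\ge1$ is a word $\nu\in\{0,\dots,B-1\}^{\ell-1}$. Each node carries an independent uniform pointer $X_\nu\in\{0,\dots,B-1\}$. Agent 1 owns the collection $X^1$ of pointers at odd levels, agent 2 owns the collection $X^2$ at even levels, and $X=(X^1,X^2)$. Following the pointers from the root gives nodes and digits
\[
V_\ell=(A_1,\dots,A_{\ell-1}),\qquad A_\ell=X_{V_\ell}.
\]
Put
\[
\lambda=\frac{L+\mu}2,\qquad \theta=\frac{\min\{(L-\mu)/2,\,G\}}{n\lambda}<1,\qquad q=\lceil4B/\theta\rceil .
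\]

\begin{lem}[\textbf{grid search}]\label{lem:grid}
Under Assumptions \ref{ass:f} and \ref{ass:g}, all agents in Algorithm \ref{alg:grid} output the same point, which lies within $(G/\mu)M^{-S}$ of $x^*$. The algorithm has $nS$ rounds, and in each of them every agent broadcasts at most $C_gM^{d+1}$ bits. The constant $C_g$ does not depend on $M$ or $S$.
\end{lem}
\begin{proof}See Appendix A.1.\end{proof}

\begin{lem}[\textbf{hard problems}]\label{lem:hard}
For each $B\ge2$ there is a random problem in $\cP$ in which $f_1$ depends only on $X^1$, $f_2$ depends only on $X^2$, and the other functions are fixed. For every $N$, the digits $A_1,\dots,A_N$ can be read from any point $\hat x$ with $\|\hat x-x^*\|<\frac14q^{-N}$.
\end{lem}
\begin{proof}See Appendix A.2.\end{proof}

A \emph{transcript} is a finite sequence $Z=(Z_1,\dots,Z_T)$ of random vectors in which each step $t$ has a predetermined speaker $i\in\{1,2\}$. This means that the law of $Z_t$ given $(X,Z_{<t})$ depends on $X$ only through $X^i$. Bayes' rule and induction on $t$ give the standard \emph{product property}: $X^1$ and $X^2$ are independent given $Z_{\le t}$, and a step of one speaker does not change the conditional law of the other's pointers.

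\begin{lem}[\textbf{pointer chasing}]\label{lem:pc}
Let $B\ge8^4$ and let $N$ be even. Suppose that some function of a transcript $Z$ equals $(A_1,\dots,A_N)$ with probability at least $7/8$. Mark any deterministic set of at most $R$ steps, and let $I_0=\sum_{t\ \mathrm{unmarked}}I(X;Z_t\mid Z_{<t})$. Then
\[
N\le4\left(R+I_0+B^{-1/4}I(X;Z)\right).
\]
\end{lem}
\begin{proof}See Appendix A.3.\end{proof}

The next proposition converts a scheme with small disagreement into such a transcript. Given $\delta\ge0$ and integers $J,K\ge2$, define checkpoints by
\begin{equation}\label{check}
k_0=1,\qquad k_{m+1}=\min\{K+1,\lfloor Jk_m^{1+\delta}\rfloor\},
\end{equation}
and let $R$ be the first index with $k_R=K+1$.

\begin{prop}\label{prop:finite}
Suppose Assumption \ref{ass:gauss} holds. There is a constant $C_1=C_1(D,\sigma,\underline\beta)$ with the following property. Let $B\ge2^{32}$ and $Q>0$, and let $N$ be an even integer with
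\begin{equation}\label{Nbig}
N>C_1\left(R+JQ+B^{-1/4}\ln K\right).
\end{equation}
Run any scheme on the random problem of Lemma \ref{lem:hard}, and let $\hat x$ be any estimate formed by agent 1 after $K$ iterations. Then
\begin{equation}\label{bad}
\P\left(\sum_{k=1}^Kk^{2+\delta}\|v_{1,k}-v_{2,k}\|^2>Q\ \text{ or }\ \|\hat x-x^*\|\ge\tfrac14q^{-N}\right)\ge\frac1{100}.
\end{equation}
\end{prop}

\begin{proof}
By conditioning on the seed, we may assume that the scheme is deterministic. Then $v_{i,k}$ is a function of $(X^i,r_{<k})$ for $i=1,2$, and a function of $r_{<k}$ for $i\ge3$. Listed one at a time, the signals $r_{j,k}$ form a transcript, where agent 1 counts as the speaker when $j\ge3$. We suppose that \eqref{bad} fails and contradict \eqref{Nbig}.

\textbf{Step 1: the increments are nearly public.} Let $\hat v_{1,k}(r_{<k})$ be a coordinatewise conditional median of $v_{2,k}$ given $r_{<k}$. Let $\hat v_{2,k}(r_{<k})$ be such a median of $v_{1,k}$. Fix versions defined for all histories, and put $e_{i,k}=v_{i,k}-\hat v_{i,k}$ and $Q'=100Q$. We claim that for $i=1,2$,
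\begin{equation}\label{dec}
\E\min\Big\{Q',\sum_{k\le K}k^{2+\delta}\|e_{i,k}\|^2\Big\}\le2\,\E\min\Big\{Q',\sum_{k\le K}k^{2+\delta}\|v_{1,k}-v_{2,k}\|^2\Big\}.
\end{equation}

For each coordinate $l$, set
\[
a_{k,l}=k^{2+\delta}\big(e_{i,k}^{(l)}\big)^2,\qquad b_{k,l}=k^{2+\delta}\big(v_{1,k}^{(l)}-v_{2,k}^{(l)}\big)^2 .
\]
Order the pairs $(k,l)$ lexicographically. Cap the partial sums of the $a_{k,l}$ at $Q'$, and let $\tilde a_{k,l}\le a_{k,l}$ be the increments of the capped sums. Then $\tilde a_{k,l}$ is a function of $(X^i,r_{<k})$. Condition on $(X^i,r_{<k})$. By the product property, with probability at least $1/2$ the median $\hat v^{(l)}_{i,k}$ lies weakly between $v^{(l)}_{1,k}$ and $v^{(l)}_{2,k}$, and in that case $b_{k,l}\ge a_{k,l}$. Hence
\[
\E[\tilde a_{k,l}]\le2\,\E\big[\tilde a_{k,l}1_{\{b_{k,l}\ge a_{k,l}\}}\big].
\]
The sum of the variables on the right is at most $\min\{Q',\sum b_{k,l}\}$, which proves \eqref{dec}.

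Since \eqref{bad} fails, the right side of \eqref{dec} is at most $2(Q+Q'/100)=4Q$. So for each $i$, the sum on the left exceeds $Q'$ with probability at most $4/100$.

\textbf{Step 2: truncation.} Define a modified run with the same pointers and the same noise. In it, agent $i\in\{1,2\}$ uses the increment $\hat v_{i,k}+\tilde e_{i,k}$, where
\[
\tilde e_{i,k}=e_{i,k}\,1\Big\{\sum_{t\le k}t^{2+\delta}\|e_{i,t}\|^2\le Q'\Big\}
\]
and all functions are evaluated on the modified history. By Step 1, the two runs coincide with probability at least $92/100$. In the modified run, $\hat x$ therefore yields the correct $N$ digits with probability at least $91/100>7/8$. We work with this run from now on.

Put $\tilde w_{i,k}=\sum_{t<k}\tilde e_{i,t}$. The message of agent $i\in\{1,2\}$ is a function of $r_{<k}$ plus $\tilde w_{i,k}+\tilde e_{i,k}/\beta_k$. Let
\[
Q_{i,m}=\sum_{k_m\le t<k_{m+1}}t^{2+\delta}\|\tilde e_{i,t}\|^2,
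\]
so that $\sum_mQ_{i,m}\le Q'$ surely. The Cauchy--Schwarz inequality and the bound $\sum_{t\ge k}t^{-2-\delta}\le2k^{-1-\delta}$ give
\begin{equation}\label{drift}
\|\tilde w_{i,k}-\tilde w_{i,k_m}\|^2\le2Q_{i,m}k_m^{-1-\delta},\qquad k_m\le k\le k_{m+1}.
\end{equation}

\textbf{Step 3: marked steps.} We insert announcements into the transcript, which the scheme ignores. For $1\le m<R$, just before iteration $k_m$, each agent $i\in\{1,2\}$ announces the point $\hat w_{i,m}$ of $\eta_m\mathbb Z^D$ nearest to $\tilde w_{i,k_m}$, where $\eta_m=\sigma/\sqrt{Dk_{m+1}}$. With $\hat w_{i,0}=0$, we have
\begin{equation}\label{round}
\|\hat w_{i,m}-\tilde w_{i,k_m}\|^2\le\frac{\sigma^2}{4k_{m+1}},\qquad 0\le m<R.
\end{equation}
At the end, agent 1 announces its guess of the $N$ digits. Call the resulting transcript $Z$, and mark its at most $2R$ announcements.

\textbf{Step 4: information in the unmarked steps.} Suppose that a step has conditional law $N(u,\sigma^2\mathbf I)$ given $X$ and the past, and that $\hat u$ is any function of the past. Its conditional mutual information with $X$ is at most the expected divergence from $N(\hat u,\sigma^2\mathbf I)$, which is $\E\|u-\hat u\|^2/(2\sigma^2)$. So agents $i\ge3$ contribute nothing. For $i\in\{1,2\}$ and $k_m\le k<k_{m+1}$, the signal $r_{i,k}$ contributes at most
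\[
\frac3{2\sigma^2}\E\left[\|\hat w_{i,m}-\tilde w_{i,k_m}\|^2+\|\tilde w_{i,k}-\tilde w_{i,k_m}\|^2+\underline\beta^{-2}k^2\|\tilde e_{i,k}\|^2\right].
\]
We sum over $i$ and $k$, using \eqref{drift}, \eqref{round} and $k_{m+1}\le Jk_m^{1+\delta}$. This gives
\begin{equation}\label{I0}
I_0\le R+3\left(2J+\underline\beta^{-2}\right)Q'/\sigma^2 .
\end{equation}

\textbf{Step 5: total information.} If $Y$ takes values in $\eta\mathbb Z^D$ and $W$ is any random vector, then
\[
H(Y\mid W)\le\frac D2\ln\left(2\pi e\Big(\frac{\E\|Y-W\|^2}{D\eta^2}+\frac1{12}\Big)\right).
\]
This follows by adding to $Y$ an independent uniform point of a centered lattice cell and applying the Gaussian maximum entropy bound. By \eqref{drift} and \eqref{round},
\[
\|\hat w_{i,m}-\hat w_{i,m-1}\|^2\le(4Q_{i,m-1}+2\sigma^2)/k_{m-1}.
\]
Since $D\eta_m^2=\sigma^2/k_{m+1}$ and $\ln(6\pi e)<4$, we obtain
\[
H(\hat w_{i,m}\mid\hat w_{i,m-1})\le\frac D2\left(\ln\frac{k_{m+1}}{k_{m-1}}+4+\frac{2\E[Q_{i,m-1}]}{\sigma^2}\right).
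\]
The logarithms telescope, and the final guess has entropy at most $N\ln B$. By the chain rule,
\begin{equation}\label{Itot}
I(X;Z)\le I_0+D\left(2\ln(K+1)+4R+2Q'/\sigma^2\right)+N\ln B .
\end{equation}

Lemma \ref{lem:pc} gives $N\le4(2R+I_0+B^{-1/4}I(X;Z))$. For $B\ge2^{32}$ we have $4B^{-1/4}\ln B\le1/2$, so the last term of \eqref{Itot} can be absorbed on the left. Now \eqref{I0} and \eqref{Itot} contradict \eqref{Nbig} for a suitable $C_1(D,\sigma,\underline\beta)$.
\end{proof}

\begin{prop}\label{prop:asym}
Suppose Assumption \ref{ass:gauss} holds, and fix $D$ and $\rho>0$. There is $a>0$ such that, for every scheme of dimension $D$ and all estimates $\hat x_K$ formed by agent 1 after $K$ iterations, some problem in $\cP$ satisfies
\begin{equation}\label{asym}
\limsup_{K\to\infty}\P\left(\sum_{k=1}^Kk^2\|v_{1,k}-v_{2,k}\|^2>a\ln K\ \text{ or }\ \|\hat x_K-x^*\|>K^{-\rho}\right)\ge\frac1{100}.
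\end{equation}
\end{prop}

\begin{proof}
Take $\delta=0$, so that $R\le1+\ln K/\ln J$. Choose first $B\ge2^{32}$, then $J$, and then $a>0$, such that
\[
\max\left\{C_1B^{-1/4},\ \frac{C_1}{\ln J},\ C_1Ja\right\}\le\frac{\rho}{8\ln q}.
\]
The first choice is possible because $q\le5B/\theta$. Let $Q=a\ln K$, and let $N$ be the largest even integer not exceeding $\rho\ln K/(2\ln q)$. For all large $K$, condition \eqref{Nbig} holds and $\frac14q^{-N}\ge\frac14K^{-\rho/2}>K^{-\rho}$. By Proposition \ref{prop:finite}, the probability in \eqref{asym}, averaged over $X$, is then at least $1/100$. The law of the random problem does not depend on $K$, so the reverse Fatou lemma gives a value of $X$ for which \eqref{asym} holds.
\end{proof}

\subsection{Optimal Rate in the Mean Square and Almost Sure Senses}

We first show that the rate $k^{-3}$ is attainable.

\begin{thm}\label{thm:up}
Suppose Assumptions \ref{ass:f}--\ref{ass:md} hold. For any parameters $\beta_k\in(0,1]$ and any $\rho\ge3$, there are a VRA method and a constant $C$ such that, on every problem in $\cP$ and for every agent $i$,
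\begin{itemize}
\item[(i)] $\|y_{i,k}\|^2\le Ck^{-3}$ and $\|s_{i,k}\|^2\le Ck^{-1}$ surely;
\item[(ii)] $\E\|x_{i,k}-x^*\|^2\le Ck^{-\rho}$, and $\|x_{i,k}-x^*\|^2=\cO(k^{-\rho})$ a.s.
\end{itemize}
In particular, $\E[\cL_k]=\cO(k^{-3})$ and $\cL_k=\cO(k^{-3})$ a.s.
\end{thm}

\begin{proof}
Start from $x_{i,1}=s_{i,1}=0$. Only the first coordinate of each tracker moves. Block $m$ consists of the iterations $2^m\le k<2^{m+1}$, and run $j$ consists of the blocks $2^j\le m<2^{j+1}$. The agents are idle during a sufficiently large, fixed number of initial runs.

In run $j$, the agents execute Algorithm \ref{alg:grid} afresh with $M=2$ and $S=\lceil2\rho\rceil2^j$. By Lemma \ref{lem:grid}, this is a protocol with $T=T_02^j$ one-bit rounds, where $T_0$ is a constant. Its simulation from Lemma \ref{lem:RS} in Appendix B sends at most $H_02^j$ bits in total, where $H_0$ is an integer constant. The simulation is correct if at most $\vartheta T$ bits are flipped. Choose $p\in(0,1)$ with $2^{H_0}p^{\vartheta T_0}\le2^{-4\rho}$.

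\textbf{Part (i).} Place $H_0$ slots of length $3\ell_m$ in block $m$, where $\ell_m=\lfloor2^m/(3H_0)\rfloor$. Each slot carries one bit, and the bits are sent in the order of the simulation. Let $a_m=\sigma_\zeta/\sqrt{p\ell_m}$. To send $\epsilon\in\{-1,1\}$, the sender uses the increment $\epsilon a_m/\ell_m$ for $\ell_m$ iterations, then $0$ for $\ell_m$ iterations, and then $-\epsilon a_m/\ell_m$ for $\ell_m$ iterations. All other increments are zero. Since $\ell_m$ is of order $k$ in block $m$, part (i) follows.

\textbf{Part (ii).} In the middle third of a slot, the tracker message equals $\epsilon a_m$ whatever $\beta_k$ is. The receiver takes the sign of the average of these $\ell_m$ signals. By Assumption \ref{ass:md} and Chebyshev's inequality, the bit is flipped with probability at most $\sigma_\zeta^2/(\ell_ma_m^2)=p$, conditionally on the earlier slots. A union bound over sets of slots shows that run $j$ fails with probability at most
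\[
2^{H_02^j}p^{\vartheta T}\le2^{-4\rho2^j}.
\]
If the run succeeds, its squared error is at most $(G/\mu)^22^{-4\rho2^j}$.

At each iteration $k$ of run $j+1$, agent $i$ sets $x_{i,k+1}$ to its output of run $j$, projected onto the ball $\{\|x\|\le G/\mu\}$. This ball contains $x^*$. For these $k$ we have $k+1\le2^{2^{j+2}}$, so $2^{-4\rho2^j}\le(k+1)^{-\rho}$. This proves the mean square bound. By the Borel--Cantelli lemma, only finitely many runs fail, which proves the almost sure bound. The claims on $\cL_k$ follow from $f(\bar x_k)-f^*\le\frac L2\|\bar x_k-x^*\|^2$.
\end{proof}

In Theorem \ref{thm:up} the tracker serves as a carrier of bits. The result does not exploit the omission of $\bar y_k$ from $\cL_k$, because $\|y_{i,k}-\nabla f(\bar x_k)\|^2$ is also $\cO(k^{-3})$ in both senses. The next theorem gives the matching lower bound.

\begin{thm}\label{thm:low}
Suppose Assumptions \ref{ass:f}, \ref{ass:g} and \ref{ass:gauss} hold. For every $\rho>0$ there is $c>0$ with the following property. For every VRA method there is a problem in $\cP$ on which both of these statements are false:
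\begin{itemize}
\item[(i)] $\limsup_kk^3\E[\cC_k]\le c$ and $\E[f(\bar x_k)-f^*]=\cO(k^{-\rho})$;
\item[(ii)] almost surely, $\limsup_kk^3\cC_k\le c$ and $f(\bar x_k)-f^*=\cO(k^{-\rho})$.
\end{itemize}
In particular, taking $\rho=3$, there is a problem on which neither $\E[\cL_k]=o(k^{-3})$ nor $\cL_k=o(k^{-3})$ a.s.
\end{thm}

\begin{proof}
Apply Proposition \ref{prop:asym} with the exponent $\rho'=\min\{\rho,3\}/4$ and $\hat x_K=x_{1,K}$. Set $c=a/4000$ and take the problem satisfying \eqref{asym}. By strong convexity,
\begin{equation}\label{x1}
\|x_{1,K}-x^*\|^2\le2\cC_K+\frac4\mu\left(f(\bar x_K)-f^*\right).
\end{equation}
So each of (i) and (ii) implies $\P(\|x_{1,K}-x^*\|>K^{-\rho'})\to0$. It remains to bound the sum in \eqref{asym}.

\textbf{Part (i).} Choose $k'$ such that $\E[\cC_k]\le2ck^{-3}$ for $k\ge k'$. By \eqref{vC}, the terms with $k'\le k\le K$ have expected sum at most $16c(1+\ln K)$. The terms with $k<k'$ have a finite sum, which is below $\frac a2\ln K$ with probability tending to one. By Markov's inequality, the left side of \eqref{asym} is at most $32c/a<1/100$, a contradiction.

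\textbf{Part (ii).} By \eqref{vC}, the sum is almost surely at most $(8c+o(1))\ln K$. Since $8c<a$, the left side of \eqref{asym} is zero, again a contradiction.
\end{proof}

Theorems \ref{thm:up} and \ref{thm:low} show that the deterministic rates of \cite{ZL} can be improved to $k^{-3}$ and no further. The optimal order is the same for all admissible $\beta_k$, including $\beta_k\equiv1$.

Every sequence of messages is the VRA encoding of its own running average. This extends the lower bound to algorithms that do not use VRA.

\begin{thm}\label{thm:any}
Suppose Assumptions \ref{ass:f} and \ref{ass:g} hold, and fix $D$ and $\rho>0$. There is $c>0$ with the following property. Consider any algorithm in which agent $i$ transmits $u_{i,k}\in\R^D$ at iteration $k$, with the Gaussian noise of Assumption \ref{ass:gauss}, and agent 1 forms an estimate $\hat x_k$. Then there is a problem in $\cP$ on which the bounds
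\[
\E\|\hat x_k-x^*\|^2=\cO(k^{-\rho}),\qquad\limsup_{k\to\infty}k\sum_{i=1}^n\E\|u_{i,k}-u_{i,\infty}\|^2\le c
\]
do not both hold, for any choice of random vectors $u_{i,\infty}$.
\end{thm}

\begin{proof}
Let $\beta_k=1/k$, $w_{i,1}=0$ and $w_{i,k+1}=\frac1k\sum_{t\le k}u_{i,t}$. Then $u_{i,k}=w_{i,k}+kv_{i,k}$, so the algorithm is a scheme of the form \eqref{scheme}. The updating formula for the sample variance gives
\[
\sum_{k=2}^K\frac{k-1}k\|u_{i,k}-w_{i,k}\|^2=\sum_{k=1}^K\|u_{i,k}-w_{i,K+1}\|^2\le\sum_{k=1}^K\|u_{i,k}-u_{i,\infty}\|^2 .
\]
Consequently,
\[
\sum_{k=2}^Kk^2\|v_{1,k}-v_{2,k}\|^2\le4\sum_{k=1}^K\sum_{i=1}^n\|u_{i,k}-u_{i,\infty}\|^2 .
\]
Apply Proposition \ref{prop:asym} with the exponent $\rho/4$, and set $c=a/4000$. Suppose that both bounds hold on the resulting problem. As in Part (i) of the previous proof, we discard finitely many terms and use Markov's inequality. The left side of \eqref{asym} is then at most $16c/a<1/100$, a contradiction.
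\end{proof}

The limits $u_{i,\infty}$ may differ between agents and may depend on the problem. Theorem \ref{thm:any} therefore applies to DGD, DGT, primal-dual methods and all their nonlinear variants: if the transmitted state includes the estimate of $x^*$, then that state cannot converge to a solution at the mean square rate $o(k^{-1})$ on every problem. Theorem \ref{thm:up} with $\beta_k\equiv1$ shows that the order $k^{-1}$ is attained.

\subsection{Optimal Rate under Faster Agreement}

With disagreement $\cO(k^{-3})$, Theorem \ref{thm:up} gives any polynomial rate for the gap. We now determine what remains possible when the exponent $3$ is increased by any fixed amount.

\begin{thm}\label{thm:cliff}
Suppose Assumptions \ref{ass:f} and \ref{ass:g} hold, and let $\delta>0$. Consider the requirement that, for some constant $C$,
\begin{equation}\label{fast}
\sup_{\cP}\E[\cC_k]\le Ck^{-3-\delta}\quad\text{for all }k\ge1.
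\end{equation}
\begin{itemize}
\item[(i)] Under Assumption \ref{ass:md} and for any $\beta_k\in(0,1]$, some VRA method satisfies \eqref{fast} and, for some $c'>0$ and all large $k$,
\[
\sup_{\cP}\E[f(\bar x_k)-f^*]\le\exp\left(-c'(\ln\ln k)^2\right).
\]
\item[(ii)] Under Assumption \ref{ass:gauss}, every VRA method satisfying \eqref{fast} has, for some $C'$ and all large $k$,
\[
\sup_{\cP}\E[f(\bar x_k)-f^*]\ge\exp\left(-C'(\ln\ln k)^2\right).
\]
\end{itemize}
\end{thm}

\begin{proof}
\textbf{Part (i).} Again start from zero and move only the first coordinate of each tracker. Let
\[
b=\lceil(5+\delta)/2\rceil,\qquad\Gamma=2b+3,\qquad K_m=2^{\Gamma^m}.
\]
Period $m$ consists of the iterations $K_m\le k<K_{m+1}=K_m^\Gamma$. In this period each agent broadcasts a word of $\Gamma^m$ bits, viewed as an integer $W\in[0,K_m)$. It uses the increment $WK_m^{-b}$ at iteration $K_m$ and keeps its tracker fixed for the rest of the period. Hence $\|y_{i,k}\|^2\le k^{-3-\delta}$ surely. After iteration $K_m$, the tracker message is constant in the period and is an integer multiple of $K_m^{-b}$.

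Each neighbor forms $K_m$ consecutive groups of $K_m^{2b+1}$ of these signals, which fit in the period. It rounds each group average to a multiple of $K_m^{-b}$ and takes the most frequent value as its reading. For large $m$, Chebyshev's inequality shows that each group errs with conditional probability at most $4\sigma_\zeta^2/K_m\le1/16$. So a reading is wrong with probability at most $2^{K_m}16^{-K_m/2}=2^{-K_m}$. The word is recovered from the difference of two consecutive readings.

Run $j$ now consists of the periods $2^j\le m<2^{j+1}$. For large $j$, the agents use it to execute Algorithm \ref{alg:grid} afresh, one round per period. They take $S=\lfloor2^j/n\rfloor$ and the largest $M$ with $C_gM^{d+1}\le\Gamma^{2^j}$. Then $M^{-S}\le\exp(-c''4^j)$ for a constant $c''>0$. The run fails with probability at most
\[
\pi_j:=n^2\sum_{m\ge2^j-1}2^{-K_m}\le2n^2\,2^{-K_{2^j-1}}.
\]

As in Theorem \ref{thm:up}, the projected outputs serve as the decision variables during run $j+1$. There $\log_2k\le\Gamma^{2^{j+2}}$, which has two consequences. First, $\log_2k=o(K_{2^j-1})$, so $\pi_j$ is eventually smaller than any fixed negative power of $k$. On success all outputs are equal, so \eqref{fast} holds. Second, $4^j\ge(\ln\ln k)^2/(4\ln\Gamma)^2$, which gives the bound on the gap.

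\textbf{Part (ii).} Apply Proposition \ref{prop:finite} with $\delta/2$ in place of $\delta$, with $J=2$, and with $B=\max\{2^{32},\lceil\ln^4K\rceil\}$. By \eqref{check}, $k_m\ge2^{(1+\delta/2)^{m-1}}$ for $1\le m<R$, so $R=\cO(\ln\ln K)$. By \eqref{vC} and \eqref{fast}, the expectation of the sum in \eqref{bad} is bounded uniformly in $K$ and $B$. So there is a constant $Q$ that this sum exceeds with probability at most $1/200$.

Condition \eqref{Nbig} now holds for some even $N=\cO(\ln\ln K)$. Hence $\|x_{1,K}-x^*\|\ge\frac14q^{-N}$ with probability at least $1/200$. By \eqref{x1},
\[
\frac4\mu\sup_{\cP}\E[f(\bar x_K)-f^*]\ge\frac{q^{-2N}}{3200}-2CK^{-3-\delta}.
\]
Since $\ln q=\cO(\ln\ln K)$, the first term is at least $\exp(-\cO((\ln\ln K)^2))$. It dominates the second term for large $K$.
\end{proof}

The hard problems have Lipschitz gradients but are not quadratic. The following example shows that on quadratic problems, very fast agreement can coexist with polynomial accuracy.

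\begin{exa}
Take the complete graph, $d=1$, and $f_i(x)=\frac12(x-t_i)^2$, where $t_i=\sum_{m\ge1}b_{i,m}2^{-m}$ has binary digits $b_{i,m}$. Agent $i$ moves its tracker once, to $\sum_mb_{i,m}4^{-m}$, and never again. At iteration $k$, the other agents read its first $\lfloor\frac18\log_2k\rfloor$ digits by the voting rule of Theorem \ref{thm:cliff}(i), using about $k^{1/4}$ groups of about $k^{3/4}$ signals. The required resolution is of order $k^{-1/4}$, so under Assumption \ref{ass:md} a reading fails with probability $\exp(-\Omega(k^{1/4}))$. Each agent then averages the truncated values of $t_1,\dots,t_n$. Thus $\E[\cC_k]$ decays faster than any power of $k$, while $\E[f(\bar x_k)-f^*]=\cO(k^{-1/4})$.
\end{exa}

\medskip
\noindent\textbf{Conclusion.} For smooth strongly convex problems with bounded initial gradients, Gaussian noise and $\inf_kk\beta_k>0$, the optimal rate of the Lyapunov function \eqref{lyap} among VRA methods is $k^{-3}$. Requiring polynomially faster agreement slows the worst-case gap to $\exp(-\Theta((\ln\ln k)^2))$. We have not determined how the constants depend on the graph, the dimension and the condition number. The optimal rate for objectives with Lipschitz Hessians also remains open.

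\section*{Appendix A: Proofs of Lemmas \ref{lem:grid}--\ref{lem:pc}}

\noindent\textbf{A.1. Proof of Lemma \ref{lem:grid}}
\begin{proof}
We show that each stage preserves the bounds $\|z_0-x^*\|\le\varrho$ and $\|g_i-\nabla f_i(z_0)\|\le\mu\varrho$. They hold initially by Assumption \ref{ass:f}.

For $z\in\mathcal Z$, these bounds give $\|\nabla f_i(z)-g_i\|\le(L+\mu)\varrho\le2L\varrho$. Hence $\|g_i(z)-\nabla f_i(z)\|\le\mu\varrho/(3M)$. At the net point nearest to $x^*$ we have $\|\nabla f\|\le\mu\varrho/(3M)$, so the average of the rounded gradients there has norm at most $2\mu\varrho/(3M)$. The selected point $z$ therefore satisfies $\|\nabla f(z)\|\le\mu\varrho/M$, and strong convexity gives $\|z-x^*\|\le\varrho/M$. So both bounds hold with $\varrho/M$ in place of $\varrho$.

In each stage there are $\cO(M^d)$ indices of $\cO(\ln M)$ bits each. This gives the bound on the number of bits.
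\end{proof}

\noindent\textbf{A.2. Proof of Lemma \ref{lem:hard}}
\begin{proof}
Let $\phi(t)=\min\{1,\max\{0,2-4|t|\}\}$. This function is $4$-Lipschitz, equals $1$ on the plateau $|t|\le\frac14$, and vanishes for $|t|\ge\frac12$. For a node $\nu=(a_1,\dots,a_{\ell-1})$ of level $\ell$, put
\[
t_\nu=\sum_{m<\ell}a_mq^{-m},\qquad h_\nu(t)=X_\nu\,q^{-\ell}\,\phi\big(q^{\ell-1}(t-t_\nu)\big).
\]
Let $h_1$ be the sum of the $h_\nu$ over the odd levels, and $h_2$ the sum over the even levels.

The points $t_\nu$ of level $\ell$ are distinct multiples of $q^{1-\ell}$, so the bumps of one level have disjoint open supports. Hence both series converge uniformly, and $|h_i|\le(B-1)/(q-1)\le\theta/4$. Since $q\ge4B$, the support of a child's bump lies in the plateau of its parent's bump. It follows that the sloped parts of all the bumps are pairwise disjoint. Each $h_\nu$ has slope at most $4B/q\le\theta$ in absolute value, so $h_1$ and $h_2$ are $\theta$-Lipschitz.

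Let $x^{(1)}$ denote the first coordinate of $x$, and define
\[
f_i(x)=\frac\lambda2\|x\|^2-n\lambda\int_0^{x^{(1)}}h_i(t)\,dt\quad(i=1,2),\qquad f_i(x)=\frac\lambda2\|x\|^2\quad(i\ge3).
\]
Since $n\lambda\theta\le\min\{(L-\mu)/2,G\}$, every $f_i$ is $L$-smooth and $\mu$-strongly convex, and $\|\nabla f_i(0)\|\le G$. So the problem lies in $\cP$.

The first coordinate of $x^*$ is the unique solution of $t=h_1(t)+h_2(t)$. Let $t^*=\sum_{\ell\ge1}A_\ell q^{-\ell}$. For every $\ell$,
\begin{equation}\label{tail}
0\le t^*-t_{V_\ell}\le Bq^{-\ell}\le\tfrac14q^{1-\ell}.
\end{equation}
So $t^*$ lies in the plateau of $V_\ell$, and the other bumps of level $\ell$ vanish there. Hence $h_1(t^*)+h_2(t^*)=\sum_\ell A_\ell q^{-\ell}=t^*$.

Finally, suppose $\|\hat x-x^*\|<\frac14q^{-N}$. By \eqref{tail} with $\ell=N+1$, the multiple of $q^{-N}$ nearest to $\hat x^{(1)}$ is $t_{V_{N+1}}$. Its digits in base $q$ are $A_1,\dots,A_N$.
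\end{proof}

\noindent\textbf{A.3. Proof of Lemma \ref{lem:pc}}
\begin{proof}
Let $\cF_t=\sigma(Z_{\le t})$. For $\ell\le N$, let $p_t(\ell)$ be the value of $\P(A_\ell=a\mid V_\ell,\cF_t)$ at $a=A_\ell$. Then $p_0(\ell)=1/B$. With $\min\emptyset=\infty$, define
\[
\tau^-_\ell=\min\{t:p_t(\ell)\ge B^{-1/2}\}\ \le\ \tau^+_\ell=\min\{t:p_t(\ell)\ge B^{-1/4}\}.
\]

For a node $\nu$ of level $\ell$, let $E^i_\nu$ be the event that all pointers of agent $i$ at proper ancestors of $\nu$ lead toward $\nu$. Then $\{V_\ell=\nu\}=E^1_\nu\cap E^2_\nu$. If agent $i$ owns $\nu$, let $p_t(\nu)$ be the value of $\P(X_\nu=a\mid E^i_\nu,\cF_t)$ at $a=X_\nu$, and let $\tau^-_\nu$ be the first $t$ with $p_t(\nu)\ge B^{-1/2}$. By the product property and the multiplication rule, on $\{V_\ell=\nu\}$ we have
\begin{equation}\label{prod}
p_t(\ell)=p_t(\nu),\qquad\P(E^{3-i}_\nu\mid\cF_t)=\prod_{\ell'<\ell,\ \ell-\ell'\ \mathrm{odd}}p_t(\ell').
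\end{equation}
In particular, $p_t(\ell)$ changes only at steps spoken by the owner of level $\ell$.

Call a level $\ell\le N$
\begin{itemize}
\item \emph{unresolved} if $\tau^+_\ell=\infty$;
\item \emph{premature} if $\tau^-_\ell<\tau^+_{\ell'}$ for some $\ell'<\ell$ of the opposite parity;
\item \emph{quiet} if $\tau^+_\ell<\infty$ and the interval $[\tau^-_\ell,\tau^+_\ell]$ contains no marked step.
\end{itemize}
Let $N_u$, $N_p$ and $N_q$ be the numbers of such levels. Call a pair $(2j-1,2j)$ good if neither of its levels is unresolved or premature. Finite hitting times of levels of opposite parity are steps of different speakers, so they are never equal. For good pairs with indices $j<j'$, we therefore have
\[
\tau^+_{2j}<\tau^-_{2j'-1}\le\tau^+_{2j'-1}<\tau^-_{2j'}.
\]
So the intervals $[\tau^-_{2j},\tau^+_{2j}]$ of the good pairs are disjoint, and at most $R$ of them contain a marked step. Thus
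\begin{equation}\label{count}
N/2\le R+N_u+N_p+N_q .
\end{equation}
We bound the three expectations in turn.

\textbf{Unresolved levels.} Let $\hat A_\ell$ be the guess of $A_\ell$. If the guess is correct and level $\ell$ is unresolved, then $A_\ell=\hat A_\ell$ although $\P(A_\ell=\hat A_\ell\mid V_\ell,\cF_T)<B^{-1/4}$. This event has probability at most $B^{-1/4}\le1/8$. Adding the probability of a wrong guess gives $\E[N_u]\le N/4$.

\textbf{Premature levels.} Let agent $i$ own the node $\nu$ of level $\ell$. Suppose that $V_\ell=\nu$, that $\tau^-_\nu=t$, and that $\ell$ is premature. Then \eqref{prod} gives $\P(E^{3-i}_\nu\mid\cF_t)<B^{-1/4}$. The event $E^i_\nu\cap\{\tau^-_\nu=t\}$ is determined by $X^i$ and $\cF_t$, so it is independent of $E^{3-i}_\nu$ given $\cF_t$. Conditioning on $\cF_t$ and summing over $t$, we get
\[
\P(V_\ell=\nu,\ \ell\text{ premature})\le B^{-1/4}\,\P(E^i_\nu,\ \tau^-_\nu<\infty).
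\]

Under $\P(\cdot\mid E^i_\nu)$ the pointer $X_\nu$ is uniform, and $B^{1/2}\ge e^2$. Applying Lemma \ref{lem:max} under this measure gives
\[
\P(E^i_\nu,\ \tau^-_\nu<\infty)\le I(X_\nu;Z\mid1_{E^i_\nu})\le I(X_\nu;Z\mid X_{<\nu}).
\]
Here $X_{<\nu}$ denotes the pointers that precede $\nu$ in breadth-first order. The second inequality holds because $X_\nu$ is independent of $X_{<\nu}$, which determines $E^i_\nu$. Summing over all nodes of levels at most $N$ and using the chain rule yields $\E[N_p]\le B^{-1/4}I(X;Z)$.

\textbf{Quiet levels.} Let $(t_0,t_1]$ be a maximal interval of unmarked steps. If it contains $[\tau^-_\ell,\tau^+_\ell]$, then $p_{t_0}(\ell)<B^{-1/2}$. Hence $p_t(\ell)\ge B^{1/4}p_{t_0}(\ell)\ge e^2p_{t_0}(\ell)$ for some $t\in(t_0,t_1]$. By Lemma \ref{lem:max}, applied to the $\sigma$-fields generated by $V_\ell$ and $\cF_t$, this event has probability at most $I(A_\ell;Z_{(t_0,t_1]}\mid V_\ell,Z_{\le t_0})$. By the chain rule, the sum of these terms over $\ell\le N$ equals
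\[
I(A_1,\dots,A_N;Z_{(t_0,t_1]}\mid Z_{\le t_0})\le\sum_{t_0<t\le t_1}I(X;Z_t\mid Z_{<t}).
\]
Summing over the intervals gives $\E[N_q]\le I_0$.

Taking expectations in \eqref{count} now proves the lemma.
\end{proof}

\section*{Appendix B: Technical Results}

The first lemma is a variant of Doob's maximal inequality for posterior probabilities. The second is the coding theorem of \cite{RS}, in the adversarial form of \cite[Proposition 1]{HS}.

\begin{lem}\label{lem:max}
Let $A$ take finitely many values, let $\mathcal H_0\subseteq\dots\subseteq\mathcal H_T$ be $\sigma$-fields, and put $\pi_t(a)=\P(A=a\mid\mathcal H_t)$. Then
\[
\P\left(\pi_t(A)\ge e^2\pi_0(A)\text{ for some }t\le T\right)\le I(A;\mathcal H_T\mid\mathcal H_0).
\]
\end{lem}
\begin{proof}
The function $\psi(u)=u\ln u-u+1$ is convex and nonnegative, and $\psi(u)\ge u$ for $u\ge e^2$. Fix $a$. The ratio $M_t=\pi_t(a)/\pi_0(a)$, with $0/0=1$, is a martingale. Let $\tau$ be the first $t$ with $M_t\ge e^2$. Then
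\[
\P(A=a,\ \tau\le T)=\E\left[\pi_0(a)M_\tau1_{\{\tau\le T\}}\right]\le\E\left[\pi_0(a)\psi(M_{\tau\wedge T})\right]\le\E\left[\pi_0(a)\psi(M_T)\right],
\]
where the last step is optional stopping for a submartingale. The sum of the right side over $a$ is $\E\sum_a\pi_T(a)\ln(\pi_T(a)/\pi_0(a))=I(A;\mathcal H_T\mid\mathcal H_0)$.
\end{proof}

\begin{lem}[\cite{RS,HS}]\label{lem:RS}
For each directed graph there are constants $C_0,\vartheta>0$ with the following property. Consider a deterministic protocol with $T$ synchronous rounds, in each of which one bit is sent along every directed edge. It can be simulated by a protocol of the same kind with at most $C_0T$ rounds, whose outputs are correct whenever at most $\vartheta T$ of the transmitted bits are flipped.
\end{lem}

\end{document}
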